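\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\title{A Sharp Low-Degree Detection Threshold for the Semirandom Stochastic Block Model at Large Constant Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the symmetric two-community stochastic block model with edge probabilities $\frac an$ and $\frac bn$, when an adversary may add edges inside the communities and delete edges between them. Without the adversary, the detection threshold is $\lambda=1$, where $\lambda=(a-b)/\sqrt{2(a+b)}$. We identify an explicit constant $\lambda_*\approx1.2908$ for which the following holds when $\lambda$ is fixed and the average degree is a sufficiently large constant. If $\lambda>\lambda_*$, a polynomial-time spectral test distinguishes the graph from an Erd\H{o}s--R\'enyi graph, whatever the adversary does. If $\lambda<\lambda_*$, there is an adversary against which polynomials of degree up to $n^{1/7}$ have bounded distinguishing advantage. An exhaustive search still succeeds on an interval below $\lambda_*$. Thus, in the low-degree sense, helpful changes create a statistical--computational gap in a model that otherwise has none.
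\end{abstract}

\section{Introduction}

The limits of community detection in the sparse two-community stochastic block model (SBM) are now known exactly. The methods that attain them, however, depend on fine details of the model. A classical way to measure this dependence is to allow changes that ought only to help: more edges inside the communities, and fewer between them \cite{BS95,FK01}.

Some arguments are unaffected by such changes. For example, the partial recovery bounds of Scarlett and Cevher \cite{SC16} start from a union bound over the bisections that are at least as good as the true one. When the communities are exactly balanced, helpful changes can only shrink this set. But that bound applies only well above the Kesten--Stigum threshold, and Moitra, Perry and Wein \cite{MPW16} showed that helpful changes can make recovery strictly harder. This raises the question of exactly how much they cost. We answer it for efficient detection at large degree, with hardness understood in the low-degree sense.

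\subsection{The Semirandom Two-Community SBM}

The nodes $1,\dots,n$ receive independent uniform labels $\sigma_i\in\{\pm1\}$. Given the labels, each pair is joined independently, with probability $\frac an$ if its labels agree and $\frac bn$ otherwise. Here $a>b>0$ are constants. We call the resulting graph $G$, and write
\[
d=\frac{a+b}{2},\qquad \lambda=\frac{a-b}{\sqrt{2(a+b)}},\qquad \theta=\frac{\lambda}{\sqrt d},\qquad p=\frac dn,\qquad J_{ij}=\sigma_i\sigma_j .
\]
The edge probabilities are then $p(1+\theta J_{ij})$.

A \emph{monotone adversary} sees $(\sigma,G)$ and produces a graph $G'$, possibly at random, by adding any edges with $J_{ij}=1$ and deleting any edges with $J_{ij}=-1$. Let $\QQ$ be the Erd\H{o}s--R\'enyi law with edge probability $p$. A test achieves \emph{robust detection} if it rejects a sample of $\QQ$ with probability $1-o(1)$, and accepts $G'$ with probability $1-o(1)$ uniformly over all monotone adversaries.

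\subsection{Previous Work and Contributions}

Without an adversary, detection and correlated recovery are impossible for $\lambda<1$ \cite{MNS15}, and possible in polynomial time for $\lambda>1$ \cite{MNS15,Mas14,MNS18}. The optimal partial recovery error, for which \cite{SC16} gave upper and lower bounds, was determined in \cite{MNS16,YP24}. That error can be approached even when a sufficiently small fraction of the edges is corrupted \cite{HHMRS26}. The Bethe Hessian test of \cite{SKZ14} is also known to reach $\lambda=1$ \cite{SZ25,DM26}.

With a monotone adversary, it is shown in \cite{MPW16} that recovery becomes impossible for some $\lambda>1$. The adversary there acts on nodes of degree two, whose density is exponentially small in $d$. In the other direction, semidefinite programming gives partial recovery once $\lambda$ exceeds a large constant \cite{MPW16,MMV16}, and the optimal error exponent can be attained as $\lambda\to\infty$ \cite{LM22}. These results leave a large constant factor between the two sides.

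We give matching conditions for detection at large degree. Above an explicit constant $\lambda_*$, the Bethe Hessian test is robust. Below it, one adversary defeats all low-degree polynomials, in the sense of \cite{HS17,KWB22}. We also prove that the information-theoretic threshold for robust detection is strictly below $\lambda_*$.

The proofs draw on several earlier ideas. We use an iterated local refinement, like the one proposed in \cite{SC16}, with the hard decision replaced by a rectifier. This is a graph version of the Montanari--Richard iteration for non-negative principal component analysis \cite{MR16}. Local test vectors for the Bethe Hessian appear in \cite{MRW24}. The idea of hiding a good solution without creating an outlying eigenvalue comes from \cite{BKW20,BBKMW21}. The new points are that monotone changes can do this exactly up to $\lambda_*$, and a low-degree bound for the resulting graph, whose edges are dependent given the labels.

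\subsection{Notation}

We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, $x_\pm=\max(\pm x,0)$, and $(n)_k=n(n-1)\cdots(n-k+1)$. A graph $H$ has $v(H)$ vertices, $e(H)$ edges and excess $\exc(H)=e(H)-v(H)$. Its \emph{core} is what remains after repeatedly deleting vertices of degree at most one. A function is \emph{smooth} if it and each of its derivatives are bounded. The limit $n\to\infty$ is always taken at fixed $d$, and $o_d(1)$ denotes a quantity that vanishes as $d\to\infty$.

\section{Main Results}

Let $\mu>0$ be the unique solution of
\begin{equation}
\big(\EE[(\mu+Z)_+^2]\big)^{1/2}=1+\sqrt{1-\Phi(\mu)}. \label{eq:mu}
\end{equation}
(The left side increases to infinity, and the right side decreases.) Let $s$ be the common value of the two sides, and set
\begin{equation}
c=\frac{s}{\EE[(\mu+Z)_+]},\qquad \lambda_*=c\mu . \label{eq:star}
\end{equation}

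\subsection{Necessary Condition}

For a function $f$ of the graph, let $\|f\|_\QQ=(\EE_\QQ[f^2])^{1/2}$.

\begin{thm}\label{thm:necc}
\emph{(Low-Degree Necessary Condition)} Fix $0<\lambda<\lambda_*$. For every sufficiently large $d$, there are a monotone adversary and a constant $C$ such that, for all large $n$, every real polynomial $f$ of degree at most $n^{1/7}$ in the edge indicators satisfies
\begin{align}
\big|\EE[f(G')]\big|&\le C\|f\|_\QQ, \label{eq:ld1}\\
\big|\EE[\sigma_1\sigma_2f(G')]\big|&\le Cn^{-1/2}\|f\|_\QQ. \label{eq:ld2}
\end{align}
\end{thm}

Applied to $f-\EE_\QQ[f]$, \eqref{eq:ld1} says that the mean of $f$ moves by at most $C$ null standard deviations. The bound \eqref{eq:ld2} is the corresponding statement for recovery, with estimators normalized under $\QQ$. Without the adversary, both bounds fail for every $\lambda>1$ \cite{HS17}.

The adversary computes a local score for each node, and helps the nodes whose neighborhoods point most strongly to the wrong community. This adds signal, but it also cancels part of the noise that pushes the informative eigenvalue out of the bulk of the spectrum. For $\lambda<\lambda_*$, the second effect is the larger one.

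\subsection{Sufficient Conditions}

For a graph with adjacency matrix $A$ and diagonal degree matrix $\mathrm{Deg}$, the Bethe Hessian is
\[
\Hc(r)=(r^2-1)I-rA+\mathrm{Deg}.
\]

\begin{thm}\label{thm:suff}
\emph{(Polynomial-Time Sufficient Condition)} Fix $\lambda>\lambda_*$. For every sufficiently large $d$, robust detection is achieved by the test that accepts when $\Hc(\sqrt d+1)$ has at least two negative eigenvalues.
\end{thm}

The proof constructs a test vector that has the correct sign at every node, so that monotone changes can only improve it. The entries of this vector are not Gaussian, and an exhaustive search can exploit that. Let $W_2$ be the quadratic Wasserstein distance between the laws of $|Z|$ and $(\mu+Z)_+/s$. It is positive, because the second law has an atom at zero.

\begin{thm}\label{thm:gap}
\emph{(Refined Sufficient Condition)} Let $\lambda_0=\lambda_*-c^2W_2^2<\lambda_*$, and fix $\lambda>\lambda_0$. For every sufficiently large $d$, robust detection is achieved by a test running in time $e^{O(n)}$.
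\end{thm}

\subsection{Discussion}

For $\lambda_0<\lambda<\lambda_*$ and large $d$, robust detection is possible but low-degree polynomials fail. Theorem~\ref{thm:necc} is unconditional as a statement about polynomials. Like other low-degree bounds, it is evidence, and not a proof, that all polynomial-time tests fail.

We do not determine the information-theoretic threshold, which at large degree lies between $1$ and $\lambda_0$. For partial recovery we prove only the bound \eqref{eq:ld2}. Theorem~\ref{thm:suff} gives no decoder, since an adversary may create negative eigenvalues whose eigenvectors are uncorrelated with the labels.

\subsection{Numerical Values}

Solving \eqref{eq:mu} gives $\mu\approx1.0101$, $s\approx1.3952$, $c\approx1.2779$ and $\lambda_*\approx1.2908$. The Kesten--Stigum condition $(a-b)^2>2(a+b)$ is therefore replaced by
\[
(a-b)^2>2\lambda_*^2(a+b),\qquad 2\lambda_*^2\approx3.33 .
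\]
We have $\lambda_0\approx1.28$, and have not tried to optimize this value. For comparison, the minimum-bisection recovery bound of \cite{SC16} becomes non-trivial at large degree when $(a-b)^2/(a+b)$ exceeds $16\log2\approx11.09$.

\section{Proofs}

\subsection{A Local Refinement and Its Gaussian Limit}\label{sec:local}

Fix $T\ge2$ and smooth functions $f_1,\dots,f_T$, and let $f_0\equiv1$. Given a graph $B$ with edge signs $J$, define
\begin{equation}
y^t_{i\to j}=\sum_{k\sim i,\;k\ne j}\frac{J_{ik}}{\sqrt d}\,f_{t-1}\big(y^{t-1}_{k\to i}\big),\qquad t=1,\dots,T. \label{eq:mp}
\end{equation}
Let $y_i^t$ be the same sum without the restriction $k\neq j$. We call $(y_i^1,\dots,y_i^T)$ the \emph{field} at $i$, and $w_i=f_T(y_i^T)$ its \emph{score}. The score depends only on the edges that lie on a walk of length at most $T$ from $i$, and on their signs.

Let $\beta\in(0,1]$, and let $B$ be a Galton--Watson tree with Poisson$(\beta d)$ offspring and independent signs of mean $\theta$. The field at the root is a compound Poisson sum of terms of size $O(d^{-1/2})$. By the central limit theorem and induction on $t$, it converges in law as $d\to\infty$ to the Gaussian vector $Y$ given by
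\begin{equation}
\EE[Y_t]=\beta\lambda\,\EE[F_{t-1}],\qquad \EE[Z_tZ_u]=\beta\,\EE[F_{t-1}F_{u-1}], \label{eq:se}
\end{equation}
where $Z_t=Y_t-\EE[Y_t]$, $F_t=f_t(Y_t)$ and $F_0=1$. We write $g_t=\EE[f_t'(Y_t)]$.

The \emph{reference system} is \eqref{eq:se} with $\beta=1$ and $F_t=(\mu+Z_t)_+/s$ for $1\le t<T$; the last function $f_T$ will be specified in each proof. Gaussian integration by parts gives $s^2=\mu s/c+\Phi(\mu)$, and \eqref{eq:mu} gives $\Phi(\mu)=s(2-s)$. Hence each $Z_t$ is standard normal, and for $1\le t<T$,
\begin{equation}
\EE[F_t]=\frac1c,\qquad \EE[F_t^2]=1,\qquad g_t=2-s,\qquad \lambda_*=2c^2(s-1). \label{eq:id}
\end{equation}
Since $z\mapsto(\mu+z)_+/s$ is $\frac1s$-Lipschitz and $s>1$, the iteration contracts in $L^2$:
\begin{equation}
\|Z_{t+1}-Z_t\|=\|F_t-F_{t-1}\|\le2s^{1-t}. \label{eq:contract}
\end{equation}

The reference functions are Lipschitz but not smooth. At fixed $T$, we approximate them by smooth functions with uniformly bounded Lipschitz constants, so that the functions converge locally uniformly and their derivatives converge almost everywhere. We may let $\beta\to1$ at the same time. By induction, the law of $Y$, the numbers $g_t$, and the first and second joint moments of the $F_t$ converge to their reference values. We refer to this step as \emph{smoothing}.

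\subsection{Proof of Low-Degree Necessary Condition (Theorem \ref{thm:necc})}

\subsubsection{The adversary}
Fix $\beta<1$, $T$, and smooth functions with $f_T\ge0$, all independent of $d$ and chosen below. The adversary \emph{reserves} each pair of nodes independently with probability $1-\beta$. It computes the scores $w_i$ on the graph $B$ of unreserved edges of $G$. It then changes the edge probability of each reserved pair to
\[
p\Big(1+\theta J_{ij}+\frac{J_{ij}(w_i+w_j)}{(1-\beta)\sqrt d}\Big),
\]
by independent additions when $J_{ij}=1$ and independent deletions when $J_{ij}=-1$. This is possible for large $d$, because the scores are bounded and non-negative and do not depend on the reserved edges.

\subsubsection{Choice of parameters}
For complex $z$, define
\[
R(z)=\sum_{j=0}^T(\beta z)^j g_Tg_{T-1}\cdots g_{T-j+1}F_{T-j},\qquad \psi(z)=\begin{pmatrix}1\\R(z)\end{pmatrix},\qquad K=\begin{pmatrix}\lambda&1\\1&0\end{pmatrix},
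\]
and $M(z)=\EE[\psi(z)\psi(z)^\top]$. Writing $\Var[R]=\EE[R^2]-\EE[R]^2$ without complex conjugation, we have
\[
\Delta(z):=\det\big(I-zM(z)K\big)=1-z\big(\lambda+2\EE[R(z)]\big)-z^2\Var[R(z)].
\]
We will see that $(I-zM(z)K)^{-1}$ generates the correlations along paths in $G'$.

\begin{lem}\label{lem:disc}
If $0<\lambda<\lambda_*$, the parameters can be chosen so that $\Delta(z)\ne0$ for all $|z|\le1$.
\end{lem}

\begin{proof}
We first arrange that $\Delta(\pm1)>0$. Take the reference system with $F_T=c(\mu+Z_T)_-$, so that $g_T=-c(s-1)^2$. Put $F=(\mu+Z_T)_+/s$. By \eqref{eq:contract}, for $z=\pm1$,
\[
R(z)=c(\mu+Z_T)_--\frac{zc(s-1)^2}{1-z(2-s)}F
\]
up to an error that vanishes in $L^2$ as $T\to\infty$.

At $z=1$, the right side is $c(F-Z_T-\mu)$. By \eqref{eq:id}, its mean is $1-\lambda_*$ and its variance is $2c^2(s-1)-1=\lambda_*-1$. Therefore
\[
\Delta(1)\to\lambda_*-\lambda>0 .
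\]
At $z=-1$, the right side is non-negative, with second moment
\[
c^2\Big(1+\mu^2-s^2+\frac{(s-1)^4}{(3-s)^2}\Big)<0.2 .
\]
Hence $\Delta(-1)>0$ for large $T$. We fix such a $T$ and smooth, obtaining $\beta<1$, $f_T\ge0$ and $\Delta(\pm1)>0$.

We now show that these two inequalities suffice. On the square-integrable functions of $Y$, define $U$ by $UF_{t-1}=Z_t$ for $1\le t\le T$, and $U=0$ on the orthogonal complement of $F_0,\dots,F_{T-1}$. By \eqref{eq:se}, $U$ is well defined and $\|U\|^2\le\beta$. Gaussian integration by parts gives $U^*F_t=\beta g_tF_{t-1}$, and $U^*1=0$. Thus
\[
\psi(z)=(I-zU^*)^{-1}\psi(0).
\]
Define the self-adjoint operator $\mathcal Ku=\psi(0)^\top K\,\EE[\psi(0)u]$.

Let $u\neq0$ be a complex function. For $z=\pm1$, put $h=(I-zU)u$ and $m=\EE[h]$. Then $\EE[\psi(0)u]=\EE[\psi(z)h]$, and completing the square gives
\begin{equation}
\|(I-zU)u\|^2-z\langle u,\mathcal Ku\rangle=|m|^2\Delta(z)+\big\|h-m-zm\big(R(z)-\EE[R(z)]\big)\big\|^2>0. \label{eq:pos}
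\end{equation}

Suppose now that $\Delta(z)=0$ for some $|z|\le1$. Choose $\xi\ne0$ with $\xi=zM(z)K\xi$, and set $h=z\psi(z)^\top K\xi$ and $u=(I-zU)^{-1}h$. Then $\EE[\psi(0)u]=\xi$, so $u\neq0$ and
\[
(I-zU^*)(I-zU)u=z\mathcal Ku .
\]
Normalizing $u$ and taking the inner product with it gives $1-\alpha z+\delta z^2=0$. Here $\alpha=\langle u,(U+U^*+\mathcal K)u\rangle$ is real and $\delta=\|Uu\|^2<1$. By \eqref{eq:pos}, $|\alpha|<1+\delta$. A quadratic with these properties has no zero in the closed unit disc, which is a contradiction.
\end{proof}

\subsubsection{An exact expansion}
From now on, $C$ denotes a constant that may depend on $d$ and on the parameters, but not on $n$. Let $D=\lfloor n^{1/7}\rfloor$. The functions $\chi_H=\prod_{e\in H}(A_e-p)/\sqrt{p(1-p)}$, indexed by edge sets $H$, form an orthonormal basis under $\QQ$. By the Cauchy--Schwarz inequality, \eqref{eq:ld1} follows from
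\begin{equation}
\sum_{1\le e(H)\le D}\EE[\chi_H(G')]^2\le C. \label{eq:goal}
\end{equation}

For a function $g$ of $B$, let $\nabla_eg=g|_{B_e=1}-g|_{B_e=0}$. Condition on $\sigma$. Averaging over a pair $e\notin H$ replaces $g$ by $g|_{B_e=0}+\beta p(1+\theta J_e)\nabla_eg$. For an unreserved pair $e\in H$, averaging $(B_e-p)g$ gives
\[
p\theta J_e\,g|_{B_e=0}+p(1-p)(1+\theta J_e)\nabla_eg .
\]
Combining the first of these terms with the case in which $e$ is reserved, we obtain
\begin{equation}
\EE[\chi_H(G')]=\Big(\frac p{1-p}\Big)^{e(H)/2}\sum_{H'\cap H=\emptyset}p^{e(H')}\varphi(H,H'), \label{eq:exp}
\end{equation}
where the sum is over edge sets, and
\begin{equation}
\varphi(H,H')=\sum_{S\subseteq H}(1-p)^{|H\setminus S|}\,\EE_\sigma\bigg[\prod_{e\in(H\cup H')\setminus S}\beta(1+\theta J_e)\nabla_e\;\prod_{ij\in S}\frac{J_{ij}(\lambda+w_i+w_j)}{\sqrt d}\bigg]. \label{eq:phi}
\end{equation}
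The differences act on the last product, and all other pairs are absent from $B$.

The value of $\varphi$ depends only on $p$ and the isomorphism type of $(H,H')$, and $|\varphi|\le C^{e(H)}4^{e(H')}$. The term indexed by $S$ vanishes unless both of the following hold.
\begin{itemize}
\item[(i)] Every edge outside $S$ lies on a walk of length at most $T$ in $(H\cup H')\setminus S$ that starts at an endpoint of $S$. Otherwise the corresponding difference is zero.
\item[(ii)] Every edge of $S$ lies on a cycle of $H\cup H'$. Otherwise, flipping the labels on one side of that edge reverses the sign of the term.
\end{itemize}

We will repeatedly use the fact that, for every $x>0$,
\begin{equation}
\sum_\tau\frac{x^{e(\tau)}}{|\Aut\,\tau|}<\infty, \label{eq:trees}
\end{equation}
where $\tau$ ranges over rooted trees of depth at most $T$. Indeed, the sum is the $T$-th iterate of $t\mapsto e^{xt}$ at $t=1$.

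\subsubsection{Reduction to abstract graphs}
We first discard from \eqref{eq:exp} the terms for which the core of $H\cup H'$ has more than $N=(2T+2)D$ edges. Let $e(H)\le D$ and $v=v(H)$, and let $k$ be the number of vertices of $H'$ outside $H$. By (i), $H'$ consists of a forest of depth at most $T$ rooted at the vertices of $H$, together with $e(H')-k$ further edges. A discarded term has more than $D$ further edges. Given the forest, and giving each further edge weight $4p$, the total weight of these choices is at most
\[
\big(2p(v+k)^2\big)^D(1+4p)^{(v+k)^2/2}\le(8pD^2)^De^{(2d+1)(v+k)},
\]
where we used $v+k\le n$. Summing over forests by \eqref{eq:trees}, the discarded terms total at most $(CD^2/n)^D$ in absolute value for each $H$. Their squared norm in \eqref{eq:goal} is thus at most $(CD^4/n)^D$, which is negligible.

Next we remove the falling factorials. An isomorphism type of $H'$, with the vertices of $H$ held fixed, occurs $(n-v)_k/|\Aut\,H'|$ times. By Cauchy's formula,
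\[
(n-v)_k=\frac{n^{v+k}}{(n)_v}\int_{|\omega|=1}\omega^{v+k}\,\nu(d\omega),\qquad \nu(d\omega)=\frac{n!\,e^{n\omega}}{(n\omega)^n}\,\frac{d\omega}{2\pi i\omega}.
\]
The measure $|\nu|$ has density $O\big(\sqrt n\,e^{-n|\omega-1|^2/2}\big)$, and hence bounded total mass. For any graph $H$, define
\[
q_\omega(H)=\sum_{H'}\frac{(n\omega)^kp^{e(H')}\varphi(H,H')}{|\Aut\,H'|},\qquad
\Xi(\omega)=\sum_H\frac{n^{v(H)}}{|\Aut\,H|}\Big(\frac p{1-p}\Big)^{e(H)}|q_\omega(H)|^2 .
\]
The first sum is over types for which the core of $H\cup H'$ has at most $N$ edges. The second is over all non-empty types with no isolated vertices and at most $D$ components; we have dropped the bound on $e(H)$, which only adds non-negative terms. Since $n^v/(n)_v\le2$ for $v\le2D$, the Cauchy--Schwarz inequality reduces \eqref{eq:goal} to
\begin{equation}
\int\Xi(\omega)\,|\nu|(d\omega)\le C. \label{eq:goal2}
\end{equation}

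Expand the square, with $H'$ and $H''$ indexing the two factors. Let $\Gamma$ be the multigraph obtained by gluing $\Gamma_1=H\cup H'$ and $\Gamma_2=H\cup H''$ along $H$. We call the edges of $H$, $H'$ and $H''$ \emph{common}, \emph{left} and \emph{right}. With $k'$ and $k''$ the numbers of new vertices of $H'$ and $H''$,
\begin{equation}
\Xi(\omega)=\sum_\Gamma\frac{n^{-\exc(\Gamma)}\,d^{e(\Gamma)}\,\omega^{k'}\bar\omega^{k''}}{|\Aut\,\Gamma|\,(1-p)^{e(H)}}\,\varphi(H,H')\,\varphi(H,H''). \label{eq:two}
\end{equation}

\subsubsection{Structure of the non-zero terms}
By (i) and (ii), every component of $\Gamma_1$, $\Gamma_2$ and $\Gamma$ contains a cycle. Hence
\begin{equation}
0\le\exc(\Gamma)=\exc(\Gamma_1)+\exc(\Gamma_2)-\exc(H)\le2N+D. \label{eq:exc}
\end{equation}
The trees hanging from the core of $\Gamma$ have depth at most $T$. In each of them, the edges of $\Gamma_1$ form a subtree containing the root, and so do the edges of $\Gamma_2$. We call such trees \emph{pendant trees}.

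Every vertex is within distance $T$ of the cores of $\Gamma_1$ and $\Gamma_2$, which together have at most $2N$ vertices. A breadth-first forest from these vertices omits at most $\exc(\Gamma)+2N$ edges, so the core of $\Gamma$ has $O(D)$ edges. By \eqref{eq:trees}, the series \eqref{eq:two} converges absolutely, and
\begin{equation}
\Xi(\omega)\le e^{CD\log n}\qquad\text{for all }|\omega|=1. \label{eq:crude}
\end{equation}
In view of the density of $|\nu|$, it remains to show that $\Xi(\omega)\le C$ in a fixed neighborhood of $\omega=1$.

In the core of $\Gamma$, mark the vertices of degree at least three, and one vertex of each component that is a cycle. The marks cut the core into paths, which we call \emph{chains}. A chain with more than $4T$ edges has only common edges. Indeed, suppose that it has a left edge. Then no cycle of $\Gamma_2$ runs through the chain. By (i) and (ii) for $\Gamma_2$, its common and right edges are among its first $T$ or last $T$ edges. By (i) for $\Gamma_1$, its left edges are then among its first $2T$ or last $2T$ edges. The case of a right edge is symmetric.

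Call a chain with vertices $0,\dots,\ell$ \emph{long} if $\ell\ge4T+2$, and call its vertices $2T+1,\dots,\ell-2T-1$ \emph{central}. Changing the pendant tree at a central vertex changes neither the cores of $\Gamma_1$ and $\Gamma_2$ nor the number of components of $H$. These trees can therefore be summed freely.

\subsubsection{Summing the pendant trees}
The sets $S$ in the two factors $\varphi$ lie in the core. Since \eqref{eq:mp} is non-backtracking, the pendant tree at $i$ affects the relevant scores only by adding a vector $y_i\in\RR^T$ to the sums at $i$ in the first factor, and a vector $y_i'$ in the second. Summing over the tree, its signs and its differences, with the weights in \eqref{eq:phi} and \eqref{eq:two}, amounts to integrating $(y_i,y_i')$ against a complex measure $\Lambda$ on $\RR^{2T}$.

\begin{lem}\label{lem:pend}
As $n\to\infty$ and $\omega\to1$, $\Lambda$ converges in total variation to a probability measure $\Lambda_d$. As $d\to\infty$, $\Lambda_d$ converges weakly to the law of two independent copies of $Y$.
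\end{lem}

\begin{proof}
The locations of the atoms of $\Lambda$ do not depend on $n$ or $\omega$. By \eqref{eq:trees} and dominated convergence, $\Lambda$ converges to its value $\Lambda_d$ at $p=0$ and $\omega=1$.

Take one Poisson$(d)$ Galton--Watson tree. Twice, independently, retain each edge with probability $\beta$ and assign signs of mean $\theta$. We claim that $\Lambda_d$ is the joint law of the two root fields, and prove this by induction on the depth at which all trees are truncated.

Let $\Pi$ be the joint law of the two contributions of one child. Let $\Pi'$ and $\Pi''$ be the laws obtained by setting the second or the first contribution to zero, and let $\delta_0$ be the unit mass at zero. By induction, the branches that start with a left, right or common edge sum respectively to
\[
d(\Pi'-\delta_0),\qquad d(\Pi''-\delta_0),\qquad d(\Pi-\Pi'-\Pi''+\delta_0).
\]
The total is $d(\Pi-\delta_0)$. Summing over multisets of branches gives the convolution exponential of this measure, which is the claimed compound Poisson law.

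The second statement follows from the central limit theorem as in Section~\ref{sec:local}, because the covariance between the two fields is $O(\theta^2)=o_d(1)$.
\end{proof}

\subsubsection{Decay along a long chain}
Consider a long chain in one factor $\varphi$. Averaging over its interior labels is the same as giving its edges independent uniform signs and inserting the factor $1+\sigma_0\sigma_\ell\prod_eJ_e$. By (i), the chain contains an edge of $S$, and averaging over the sign of that edge removes the term $1$. Thus each edge of the chain acquires a factor $J_e$. We also give it a factor $\sqrt d$, which is its share of the factor $d$ in \eqref{eq:two}.

An edge $ij\in S$ now contributes $\lambda+w_i+w_j=\psi_i^\top K\psi_j$, where $\psi_i=(1,w_i)^\top$. For an edge $e\notin S$, regard the coefficient $J_e/\sqrt d$ in \eqref{eq:mp} as a real variable $u_e$, with $u_e=0$ meaning that the edge is absent. This edge contributes the operator
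\[
\beta(1-p)\sqrt d\;\EE_{J_e}\big[(J_e+\theta)\nabla_e\big]=\beta(1-p)\int\partial_{u_e}\,\varpi(du_e).
\]
Here $\varpi$ is the probability measure on $[-d^{-1/2},d^{-1/2}]$ with density $\frac{\sqrt d}2(1+\theta\,\mathrm{sign}\,u)$.

The edges of $S$ are absent from $B$, so they cut the chain into \emph{runs} that do not interact. A run with $h$ edges and vertices $0,\dots,h$, lying between two edges of $S$, contributes the matrix
\[
M_h(y_0,\dots,y_h)=\beta^h(1-p)^h\int\partial_{u_1}\cdots\partial_{u_h}\big[\psi_0\psi_h^\top\big]\,d\varpi^{\otimes h}.
\]
This matrix vanishes for $h>2T$. It is bounded and Lipschitz in the fields, uniformly in $d$ and $n$. The stretch from the first to the last edge of $S$ on the chain, with $k$ interior vertices, contributes the matrix $X_k$ defined by
\begin{equation}
X_k=\sum_{h=0}^{2T}X_{k-h-1}\,M_h(y_{k-h},\dots,y_k)\,K,\qquad X_0=K,\qquad X_k=0\ \text{ for }k<0. \label{eq:rec}
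\end{equation}
The two end runs also have at most $2T$ edges, so the stretch contains all central vertices. Apart from $X_k$, nothing in this factor $\varphi$ depends on the central fields.

\begin{lem}\label{lem:decay}
For all sufficiently large $d$, there are $\rho<1$ and $\eta>0$ such that the following holds for large $n$ and $|\omega-1|\le\eta$. Let $X$ and $X'$ be the matrices of two such stretches on a chain of length $\ell$, one in each factor. Then
\[
\Big\|\int X\otimes X'\prod_{i\ \mathrm{central}}\Lambda(dy_i,dy_i')\Big\|\le C\rho^\ell,
\]
uniformly in the non-central fields.
\end{lem}

\begin{proof}
Consider first the limiting system, in which $p=0$, the derivatives are taken at $u=0$, and all fields are independent copies of $Y$. At $u=0$, a mixed derivative of $w_0$ in distinct variables vanishes unless these are $u_1,\dots,u_j$ for some $j\le T$. In that case it equals
\[
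f_T'(y_0^T)\,f_{T-1}'(y_1^{T-1})\cdots f_{T-j+1}'(y_{j-1}^{T-j+1})\,f_{T-j}(y_j^{T-j}).
\]
The same holds for $w_h$ from the other end. The product rule and independence now give $\sum_hz^h\EE[M_h]=M(z)$. Different runs have independent fields, so
\[
\sum_kz^k\,\EE[X_k]=K\big(I-zM(z)K\big)^{-1}.
\]
By Lemma~\ref{lem:disc}, $\EE[X_k]$ decays exponentially.

We transfer this decay to the actual system in blocks. By \eqref{eq:rec}, the row $(X_k,\dots,X_{k-2T})$ is obtained from the previous row by multiplying by a matrix $P_k$ that depends only on $y_{k-2T},\dots,y_k$. Let $P_k'$ be its counterpart in the second factor, and consider the block
\[
(P_1\otimes P_1')\cdots(P_L\otimes P_L').
\]
Integrate the fields at sites $1,\dots,L-2T$, and hold the other fields fixed.

In the limiting system, the integral is a tensor product of two integrals. In each, the runs meeting a fixed site have boundedly many positions and contribute a bounded factor. The remaining runs sum to $K^{-1}\EE[X_k]$ for some $k\ge L-6T$. We can therefore fix $L$ such that the integrated block has operator norm at most $\frac18$, whatever the fixed fields.

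For this $L$, the integrand is uniformly bounded and Lipschitz, and it converges uniformly to the limiting one. By Lemma~\ref{lem:pend}, the actual integrated block has norm at most $\frac13$ if we first take $d$ large, and then $n$ large and $\omega$ close to $1$. We may also assume that the total mass of $|\Lambda|^{\otimes2T}$ is at most $2$.

Finally, split the central part of the chain into such blocks and a bounded remainder. Once the last $2T$ sites of each block are fixed, the integrals over different blocks factorize. Integrating the fixed sites then costs at most a factor $2$ per block. This gives the lemma with $\rho=(2/3)^{1/L}$.
\end{proof}

\subsubsection{Summing over cores}
Fix the core of $\Gamma$, and let $|\omega-1|\le\eta$. Each chain has a bounded number of non-central vertices. The edge colors near them, the endpoints of the two stretches and the matrix indices have boundedly many choices. The pendant trees at these vertices have bounded total absolute weight by \eqref{eq:trees}. The remaining powers of $1-p$ are bounded, since the core has $O(D)$ edges. By Lemma~\ref{lem:decay}, the terms of \eqref{eq:two} with this core sum to at most
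\[
\frac{n^{-\exc(\Gamma)}}{|\Aut(\mathrm{core})|}\prod_{\mathrm{chains}}C\rho^{\ell}
\]
in modulus, where $\ell$ is the length of the chain.

The components that are cycles contribute at most $\exp(\sum_\ell C\rho^\ell)$ in total, since cycles of equal length are permuted by automorphisms. If the excess is $k\ge1$, the other components have at most $2k$ marked vertices and $3k$ chains. These can be connected in at most $3k(2k)^{6k}$ ways. Summing over the lengths and using \eqref{eq:exc},
\[
\Xi(\omega)\le C\Big(1+\sum_{k=1}^{2N+D}\Big(\frac{Ck^6}{n}\Big)^k\Big)\le C,
\]
because $k=O(n^{1/7})$. Together with \eqref{eq:crude}, this proves \eqref{eq:goal2}, and hence \eqref{eq:ld1}.

\subsubsection{Correlation with the labels}
We apply the same argument to
\[
\sum_{i<j}\;\sum_{e(H)\le D}\EE[J_{ij}\chi_H(G')]^2 .
\]
Adjoin $ij$ to $H$ as a distinguished common edge, possibly parallel to another edge. It always belongs to $S$, contributes the factor $J_{ij}$ to $\varphi$, and carries no power of $p$. Properties (i) and (ii) continue to hold, and the additional powers of $n$ in the truncation error are absorbed by $(CD^4/n)^D$. The weight $n^{-\exc(\Gamma)}$ in \eqref{eq:two} becomes $n^{1-\exc(\Gamma)}$.

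We mark both endpoints of the distinguished edge, which adds at most two marked vertices and two chains. The sum is therefore $O(n)$. By symmetry, each pair contributes $O(1/n)$, and \eqref{eq:ld2} follows from the Cauchy--Schwarz inequality.

\subsection{Proof of Polynomial-Time Sufficient Condition (Theorem \ref{thm:suff})}

\subsubsection{A test vector}
Compute the scores $w_i$ on the original graph $G$, so that $\beta=1$, and set $x_i=\sigma_iw_i$. Let $A$ and $\mathrm{Deg}$ refer to $G$. Bounded-radius neighborhoods in $G$ converge to the tree of Section~\ref{sec:local} \cite{MNS15}, and averages of the local quantities below converge in probability to their expectations.

For a typical edge $ij$, the messages $y_{i\to j}$ and $y_{j\to i}$ are in the limit independent copies of the root field, independent of $J_{ij}$. Moreover,
\[
y_i^T=y^T_{i\to j}+d^{-1/2}J_{ij}f_{T-1}(y^{T-1}_{j\to i}).
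\]
A first-order Taylor expansion of $\EE[J_{ij}w_iw_j]$ then shows that the limits in probability satisfy
\begin{align}
\frac{x^\top Ax}{n\sqrt d}&\to\mathcal E+o_d(1),\qquad \mathcal E:=\lambda\,\EE[F_T]^2+2g_T\,\EE[F_TF_{T-1}], \label{eq:energy}\\
\frac{\|x\|^2}{n}&\to\EE[F_T^2]+o_d(1),\qquad \frac{x^\top\mathrm{Deg}\,x}{nd}\to\EE[F_T^2]+o_d(1). \label{eq:norm}
\end{align}
In the reference system with $F_T=(\mu+Z_T)_+/s$, we have $\EE[F_T^2]=1$. By \eqref{eq:id} and \eqref{eq:contract},
\begin{equation}
\mathcal E\to\frac\lambda{c^2}+2(2-s)=2+\frac{\lambda-\lambda_*}{c^2}\qquad\text{as }T\to\infty. \label{eq:Elim}
\end{equation}

For $\lambda>\lambda_*$, we can thus choose $T$ and smooth functions such that $\mathcal E>2\EE[F_T^2]$ and $\inf f_T>0$. Let $r=\sqrt d+1$. By \eqref{eq:energy} and \eqref{eq:norm}, for large $d$ the quantity $x^\top\Hc(r)x/n$ converges in probability to a negative constant.

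\subsubsection{The effect of the adversary}
Let $x_+$ and $x_-$ be the restrictions of $w$ to the two communities, so that $x=x_+-x_-$. Let $h_{++}$, $h_{--}$ and $h_{+-}$ be the values of the bilinear form $\Hc(r)$ on these two vectors. We have $h_{+-}\le0$, so
\[
x^\top\Hc(r)x=h_{++}+h_{--}+2|h_{+-}|.
\]
By symmetry, $h_{++}/n$ and $h_{--}/n$ have the same limit. Hence, with probability $1-o(1)$,
\begin{equation}
\max(h_{++},h_{--})<-|h_{+-}|. \label{eq:dom}
\end{equation}

Keep the vectors fixed and apply the adversary's changes. Adding an edge $ij$ inside a community changes one diagonal value by $w_i^2+w_j^2-2rw_iw_j$. This is non-positive once $r\ge\sup f_T/\inf f_T$. Deleting an edge between the communities decreases $h_{++}$, $h_{--}$ and $|h_{+-}|$. Thus \eqref{eq:dom} holds for every $G'$ simultaneously. The Bethe Hessian of $G'$ is then negative definite on a two-dimensional space, and the test accepts.

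\subsubsection{The null hypothesis}
Under $\QQ$ with $d>1$, with probability $1-o(1)$, all but one of the eigenvalues of the non-backtracking matrix have modulus at most $\sqrt d+o(1)$ \cite{BLM18}. By the Ihara--Bass formula, the characteristic polynomial of this matrix is $\det\Hc(z)$ times an integer power of $z^2-1$. Hence $\det\Hc(z)$ has at most one zero in $(r,\infty)$, counted with multiplicity.

Since $\Hc(z)$ is positive definite for large $z$, two negative eigenvalues of $\Hc(r)$ would give two such zeros. The test therefore rejects with probability $1-o(1)$.

\subsection{Proof of Refined Sufficient Condition (Theorem \ref{thm:gap})}

Let $F=(\mu+Z)_+/s$. Since $\lambda>\lambda_0$, we can fix $\kappa$ with
\[
2-W_2^2<\kappa<2+\frac{\lambda-\lambda_*}{c^2}.
\]
Fix a small $\epsilon>0$ and a finite symmetric grid $\mathcal X\subset\RR$, both independent of $d$. Let $\mathcal V$ be the set of $x\in\mathcal X^n$ for which the empirical law of the $|x_i|$ is within quadratic Wasserstein distance $\epsilon$ of the law of $F$. With $A$ the adjacency matrix of the observed graph, the test accepts if
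\begin{equation}
\max_{x\in\mathcal V}\;x^\top\big(A-p\mathbf 1\mathbf 1^\top\big)x\ge\kappa n\sqrt d. \label{eq:test}
\end{equation}

\subsubsection{The alternative}
By \eqref{eq:Elim}, we can choose $T$ and smooth functions with $f_T\ge0$ and $\mathcal E>\kappa$, such that the law of $F_T$ is within $\epsilon/2$ of that of $F$. Take $\mathcal X$ to cover the range of $f_T$ with mesh $\epsilon/4$. Round the scores on $G$ to neighboring grid points, independently and without bias, and multiply them by the labels to obtain $x$.

The rounding does not change the limit in \eqref{eq:energy}. For large $d$, we have $x\in\mathcal V$ with probability $1-o(1)$, and $\mathbf 1^\top x/n\to0$ in probability by symmetry. Thus \eqref{eq:test} holds for $G$. Since $\sigma_ix_i\ge0$ for all $i$, monotone changes cannot decrease $x^\top Ax$, so \eqref{eq:test} also holds for every $G'$.

\subsubsection{The null hypothesis}
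We compare $(A-p\mathbf 1\mathbf 1^\top)/\sqrt d$ with a GOE matrix $W$ whose off-diagonal entries have variance $\frac1n$, following \cite{DMS17,Sen18}. The diagonals contribute $o(n)$. Replace the maximum by a log-partition function at inverse temperature $\gamma\ge1$, which costs $O(n/\gamma)$. The third derivatives of this function in each entry are $O(\gamma^2)$, and the third absolute moments of the entries sum to $O(n/\sqrt d)$. Lindeberg's replacement argument with $\gamma=d^{1/6}$ shows that the two expected maxima differ by $O(nd^{-1/6})+o(n)$, with a constant depending only on $\mathcal X$. By the Efron--Stein inequality, the maximum for $A$ has variance $O(n)$.

For unit vectors $u$ and $u'$,
\[
\EE\big[(u^\top Wu-u'^\top Wu')^2\big]\le\frac4n\|u-u'\|^2 .
\]
Every $x\in\mathcal V$ has $\|x\|/\sqrt n\in[1-\epsilon,1+\epsilon]$. With $g$ a standard Gaussian vector, the Sudakov--Fernique inequality therefore gives
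\[
\frac1n\,\EE\Big[\max_{x\in\mathcal V}x^\top Wx\Big]\le\frac2n\,\EE\Big[\max_{x\in\mathcal V}\sum_i|g_i|\,|x_i|\Big]+O(\epsilon)+o(1)\le2-W_2^2+O(\epsilon)+o(1).
\]
The last step uses the fact that $|Z|$ and $F$ have unit second moments, so that the largest value of $\EE[|Z|F]$ over all couplings is $1-\frac12W_2^2$.

The constants in $O(\epsilon)$ are absolute. We choose $\epsilon$ so that the right side is below $\kappa$, then $T$ and $\mathcal X$, and then $d$. With these choices, \eqref{eq:test} fails under $\QQ$ with probability $1-o(1)$, which completes the proof.

\end{document}
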